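# The Limits of Separable Nonlinear Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and nonlinear Fréchet regressions replace a conditional expectation by unconditional moments $E[a(X)h(Y)]$, where the weight $a$ ranges over a finite-dimensional space. We ask what such separable moments can recover when the conditional Fréchet mean is modeled and the noise is unspecified.

Among separable metric spaces in which finitely supported laws have Fréchet means, finitely many weights suffice for each Lipschitz parametric model exactly when the space is a convex subset of a Hilbert space. The covariate need only have one continuously distributed component. On every complete analytic manifold that is not flat, even a logistic curve along a suitable known geodesic is unidentified.

We then find the exact cost of separability for a scalar covariate and responses in a regular ball of a sphere, a hyperbolic space, or the positive definite matrices of determinant one. Consider a smooth model with an embedded regression curve, whose parameter is stably determined by $\kappa$ design points and, to first order, by no fewer. The best rate obtainable from $K\ge\kappa$ weights is
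$$n^{-r/(2r+1)},\qquad r=\lfloor K/\kappa\rfloor .$$
This holds for moments known to sampling accuracy, and as a minimax rate for grouped data. For analytic models, $O(\log n)$ weights restore the root-$n$ rate.

## 1 Introduction

### 1.1 Related issues and our goals

Petersen and Müller (2019) extended linear regression to metric space responses by writing the fitted value as a weighted Fréchet mean. Lin and Chen (2024) asked for a nonlinear counterpart that would do three things:

1. identify the true nonlinear regression function;
2. cover many nonlinear models, together with the linear one;
3. remain simple to compute.

Their strategy follows Hansen (1982). A conditional problem is reduced to unconditional moments, and in each moment the covariate and the response occupy separate factors. They obtained an explicit representation in Hilbert spaces. In general spaces they proved convergence to the minimizer of their own objective. This leaves open whether any choice of weights recovers the conditional Fréchet mean.

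Other work avoids this question in two ways. Bhattacharjee, Li and Xue (2025) take their weights from a reproducing kernel Hilbert space, which may be infinite-dimensional. Local polynomial methods use shrinking weights, and the higher-order rates of Petersen and Müller (2019) and Schötz (2022) assume that the conditional distribution varies smoothly with the covariate. For Euclidean responses, a poor choice of finitely many moments can lose identification (Domínguez and Lobato, 2004), but a generic choice does not (Mañé, 1981; Sontag, 2002).

We show that curvature creates an obstruction that no finite choice of weights removes, and we compute its statistical cost. The results allow every transformation of the response and every way of combining the moments. They therefore apply to far more than weighted Fréchet means.

### 1.2 Problem setup

Let $(\Omega,d)$ be a separable metric space, and fix the law $P_X$ of $X\in\mathbb R^p$. Throughout, the first component $X^{(1)}$ has a continuous distribution. For a bounded measurable $m:\mathbb R^p\to\Omega$, let $\mathcal P(m)$ consist of the laws of $(X,Y)$ with marginal $P_X$ and bounded $Y$ for which
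$$m(X)=\operatorname*{argmin}_{\omega\in\Omega}E[d^2(Y,\omega)\mid X]$$
almost surely, the minimizer being unique.

A *weight space* is a finite-dimensional subspace $\mathcal A\subset L^1(P_X)$. Its dimension is the number of weights. The *separable moments* of a law are
$$E[a(X)h(Y)],\qquad a\in\mathcal A,\tag{1.1}$$
where $h$ runs over all measurable real functions that are bounded on bounded sets.

A model is a family $\{m(\cdot,\beta):\beta\in\mathscr B\subset\mathbb R^q\}$. We say that $\mathcal A$ *identifies* it if any two laws in $\bigcup_\beta\mathcal P(m(\cdot,\beta))$ with equal moments (1.1) have the same regression function almost everywhere.

The nonlinear Fréchet regression (NLFR) of Lin and Chen minimizes
$$E\Big[\Big\{1+\sum_{j=1}^p(X^{(j)}-EX^{(j)})f_j(x,\vartheta)\Big\}d^2(Y,\omega)\Big]\tag{1.2}$$
over $\omega$. Whatever the links $f_j$ are, this objective is determined by (1.1) with $\mathcal A=\operatorname{span}(1,X^{(1)},\dots,X^{(p)})$. The same is true of the covariance between $X$ and $h(Y)$ used in their generalized linear form. Their profile step, which selects $\vartheta$ by least squares, is not separable. We return to it after Theorem 2.3.

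### 1.3 Article structure

Section 2 treats identification. Section 3 gives an estimator and the exact convergence rate. Section 4 discusses the scope of the results. All proofs are in the Supplementary Materials below.

## 2 Separable Fréchet regression modeling

### 2.1 General metric spaces

A model is *Lipschitz* if $E\,d(m(X,\beta),m(X,\beta'))\le C|\beta-\beta'|$. Threshold models are examples that make sense in any space. Let $U$ be the probability integral transform of $X^{(1)}$, fix levels $z_0,\dots,z_q\in\Omega$, and put
$$m(X,\beta)=z_j\quad\text{when }\beta_j\le U<\beta_{j+1},$$
where $0=\beta_0\le\beta_1\le\dots\le\beta_{q+1}=1$.

**Theorem 2.1.** *Suppose that every finitely supported law on $\Omega$ has at least one Fréchet mean. The following are equivalent.*

*(a) $\Omega$ is isometric to a convex subset of a Hilbert space.*

*(b) For every $q$, each Lipschitz model with $q$ parameters is identified by at most $2q+1$ bounded weights.*

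*(c) Each threshold model is identified by some weight space.*

No curvature, dimension or geodesic assumption is made. In (b) and (c), the weights may be tailored to the model.

*Example 1.* Distributions on the line with the Wasserstein metric satisfy (a). So do correlation matrices with the Frobenius metric.

*Example 2.* Spheres, complete trees with a branch point, and positive definite matrices of size at least two with the affine-invariant metric all fail (a). Each therefore carries a threshold model that no weight space identifies.

### 2.2 The generalized linear form

On manifolds the failure also occurs for standard smooth links. Let $g:\mathbb R\to(0,1)$ be continuous and strictly increasing, with $e^{-u}g(u)\to1$ as $u\to-\infty$. The logistic function qualifies. So does $1-\exp(-e^u)$, which gives the Gompertz curve measured from its plateau.

**Theorem 2.2.** *Let $\Omega$ be a complete connected real-analytic Riemannian manifold whose curvature is not identically zero. There is a nonconstant geodesic $\gamma:[0,1]\to\Omega$ such that, for every $g$ as above, no weight space identifies the model*
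$$m(x,\alpha,\beta)=\gamma\big(g(\alpha+\beta^Tx)\big),\qquad(\alpha,\beta)\in\mathbb R^{1+p}.$$

Both the geodesic and the link are known here. Only the Euclidean coefficients are unknown.

### 2.3 Spheres, hyperbolic spaces and positive definite matrices

A closed ball $B$ in a complete Riemannian manifold is called *regular* if:

- it is strongly convex, and $d^2$ is smooth near $B\times B$;
- the Hessians $H_y$ of $\frac12d^2(\cdot,y)$, $y\in B$, are uniformly positive definite on $B$;
- every law on $B$ has a unique Fréchet mean, which is the only solution $\omega\in B$ of $E\log_\omega Y=0$.

All sufficiently small balls are regular. So are all balls in Hadamard manifolds and balls of radius less than $\pi/4$ in the unit sphere (Karcher, 1977; Afsari, 2011).

A *standard curved space* is any of the following, up to scale:

- a sphere of dimension at least two;
- a real hyperbolic space of dimension at least two;
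- the positive definite $k\times k$ matrices of determinant one, $k\ge2$, with the affine-invariant metric.

**Theorem 2.3.** *Let $B$ be a regular ball in a standard curved space, and let $X$ take values in $[0,1]$. Let $m_0$ be a smooth embedding of $[0,1]$ into the interior of $B$. For every weight space there are a law $P_0\in\mathcal P(m_0)$ and an $\varepsilon>0$ with the following property. For every measurable $m$ with $\sup_xd(m(x),m_0(x))<\varepsilon$, some law in $\mathcal P(m)$ has the same separable moments as $P_0$.*

All these laws produce the same family of minimizers of (1.2), indexed by $\vartheta$. A profile step can only select from this family. To be correct throughout a smooth model containing $m_0$, the family must already contain every nearby curve of that model. Thus weighting eliminates none of the unknown parameters from the profile search. In a Hilbert space, by contrast, it eliminates all the object-valued coefficients.

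## 3 Estimations and asymptotic properties

### 3.1 Estimation with $K$ weights

Theorem 2.3 concerns fixed weights. We now let them depend on the sample size and restrict only their number. The space $\Omega$ is a complete Riemannian manifold, and we use the following conditions.

- **C1.** $X$ has a density on $[0,1]$ that is bounded away from zero and infinity, and $Y$ lies in a regular ball $B$.
- **C2.** $\mathscr B$ is compact and convex. The map $m$ is smooth near $[0,1]\times\mathscr B$, with values in the interior of $B$.
- **C3.** There are distinct $x_1,\dots,x_\kappa\in[0,1]$ and $c>0$ such that $\max_id(m(x_i,\beta),m(x_i,\beta'))\ge c|\beta-\beta'|$ on $\mathscr B$.
- **C4.** For some interior point $\beta_*$ of $\mathscr B$, the curve $m(\cdot,\beta_*)$ is an embedding. Moreover, for any $\kappa-1$ points $u_i\in[0,1]$ there is $b\ne0$ with $\partial_\beta m(u_i,\beta_*)b=0$ for all $i$.

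Suppose that $m(\cdot,\beta_*)$ is an embedding and that the partial derivatives in $\beta$ are linearly independent functions of $x$ at $\beta_*$. Then C3 and C4 hold on a small ball around $\beta_*$, with $\kappa$ the least number of design points giving an injective Jacobian. Write $\mathcal P_\beta$ for the laws in $\mathcal P(m(\cdot,\beta))$ with $Y\in B$.

The digits of one exact real number can encode several moments, so a limit on the number of weights needs a precise meaning. We give two.

*Moments known to sampling accuracy.* Let $\delta_{\mathcal A}(\eta)$ be the supremum of $|\beta-\beta'|$ over all $P\in\mathcal P_\beta$ and $P'\in\mathcal P_{\beta'}$ satisfying
$$|E_P[a(X)h(Y)]-E_{P'}[a(X)h(Y)]|\le\eta\|a\|_{L^2(P_X)}\|h\|_\infty\tag{3.1}$$
for all $a\in\mathcal A$ and bounded measurable $h$. Let $\delta_K(\eta)$ be the infimum of $\delta_{\mathcal A}(\eta)$ over $\mathcal A\subset L^2(P_X)$ of dimension at most $K$. This is a modulus of continuity in the style of Donoho and Liu (1991). Sampling accuracy corresponds to $\eta=n^{-1/2}$.

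*Grouped data.* Choose $a_1,\dots,a_K\ge0$ with $\sum_ja_j\le1$. Each of $n$ independent observations is placed in group $j$ with probability $a_j(X)$, and is otherwise discarded. Only the responses in each group are recorded. Their law is determined by the moments (1.1). Put
$$R_K(n)=\inf_{a_1,\dots,a_K}\ \inf_{\widehat\beta}\ \sup_{\beta\in\mathscr B,\,P\in\mathcal P_\beta}E|\widehat\beta-\beta|^2,$$
where $\widehat\beta$ ranges over all estimators based on the grouped data.

Fix a smooth orthonormal frame on $B$. Let $\psi(x,\beta,y)$ be the coordinate vector of $\log_{m(x,\beta)}y$, and put $r=\lfloor K/\kappa\rfloor$. The estimator is a grouped version of a local estimating equation (Carroll, Ruppert and Welsh, 1998).

**Step 1.** Choose disjoint intervals $I_i\subset[0,1]$ of length $\ell$ with $x_i\in I_i$. Let $a_{i0},\dots,a_{i,r-1}$ be the Bernstein basis of degree $r-1$ on $I_i$, extended by zero. Use these as the group probabilities.

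**Step 2.** On $I_i$, write the Taylor polynomial of degree $r-1$ of $\psi(\cdot,\beta,y)$ at $x_i$ as $\sum_ja_{ij}(x)\psi_{ij}(\beta,y)$.

**Step 3.** Give a response $Y$ in group $(i,j)$ the score $\psi_{ij}(\beta,Y)$. Let $\widehat\Psi_i(\beta)$ be the average score over the observations from $I_i$. Choose $\widehat\beta\in\mathscr B$ to minimize $\sum_i|\widehat\Psi_i(\beta)|^2$. If some interval has no observations, return a fixed point of $\mathscr B$.

**Theorem 3.1.** *Assume C1–C3.*

*(i) For fixed $K\ge\kappa$ and $r=\lfloor K/\kappa\rfloor$, as $\eta\to0$ and $n\to\infty$,*
$$\delta_K(\eta)=O(\eta^{2r/(2r+1)}),\qquad R_K(n)=O(n^{-2r/(2r+1)}).$$

*(ii) If the manifold and $m$ are real-analytic, then $R_{K_n}(n)=O(n^{-1})$ for some sequence $K_n=O(\log n)$.*

No smoothness of the conditional distribution is assumed.

### 3.2 The exact convergence rate

**Theorem 3.2.** *Let $\Omega$ be a standard curved space, and assume C1–C4. For every fixed $K\ge\kappa$, with $r=\lfloor K/\kappa\rfloor$,*
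$$\delta_K(\eta)\asymp\eta^{2r/(2r+1)},\qquad R_K(n)\asymp n^{-2r/(2r+1)}.$$
*The constants may depend on $K$, $B$, $P_X$ and the model.*

A parametric model thus has the rate usually associated with an unknown function having $r$ derivatives. The exponent improves only when $K$ reaches the next multiple of $\kappa$. For Euclidean responses, the sample means over $\kappa$ short fixed intervals already give the root-$n$ rate.

*Example 3.* Take a three-parameter Gompertz curve along a known geodesic, near a nondegenerate parameter value. Then $\kappa=3$. With three, four or five weights the optimal error is of order $n^{-1/3}$. With six it is of order $n^{-2/5}$.

For geodesic regression the conclusion extends to every curved symmetric space. This includes planar shape spaces and the full affine-invariant cone of positive definite matrices.

**Corollary 3.1.** *Let $\Omega$ be a Riemannian symmetric space that is not flat, and assume C1 with $B$ sufficiently small. Consider the model of all geodesic segments with endpoints in the concentric ball of half the radius, parametrized by the normal coordinates of the endpoints. For every fixed $K\ge2$, the rates of Theorem 3.2 hold with $r=\lfloor K/2\rfloor$.*

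## 4 Conclusions and future works

Where finitely supported laws have Fréchet means, the reduction of every Lipschitz parametric model to finitely many separable moments characterizes the convex subsets of Hilbert spaces. On the standard curved spaces, under C1–C4, the reduction has an exact cost. It is determined by the number of weights and the number of design points needed to fix the parameter.

The negative results rely on noise that may vary freely with the covariate. They do not cover restricted noise families, weights chosen from the responses, or nonseparable criteria such as direct least squares. The exact rate is proved only for a scalar covariate, and the exponent for several covariates remains open. We have also shown that the root-$n$ rate requires an unbounded number of weights and that, for analytic models, $O(\log n)$ suffice. We have not shown that the logarithmic order is necessary.

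## Supplementary Materials

Positive constants $c$ and $C$ may change from line to line. They never depend on the weight space unless this is stated.

### S.1 Proof of Theorem 2.1

**(a) implies (b).** This is the generic embedding argument of Mañé (1981). In a convex subset of a Hilbert space we have $m(X)=E[Y\mid X]$, so the moments determine $E[a(X)m(X)]$.

Let $e_1,e_2,\dots$ be the indicators of rational boxes in $\mathbb R^p$. Draw a random weight $a=\sum_j2^{-j}\xi_je_j$, with independent $\xi_j$ uniform on $[-1,1]$. Put $G=m(X,\beta)-m(X,\beta')$. If $G$ is not almost surely zero, then $(\beta,\beta')$ belongs to one of the sets
$$S_{j,l}=\{|\beta|,|\beta'|\le l,\ \|E[e_j(X)G]\|\ge1/l\},\qquad j,l\in\mathbb N.$$
For a pair in $S_{j,l}$, conditioning on all coefficients except $\xi_j$ gives $\Pr(\|E[aG]\|\le\varepsilon)\le2^jl\varepsilon$.

The set $S_{j,l}$ has an $\varepsilon$-net of size $O(\varepsilon^{-2q})$, and $E[aG]$ is Lipschitz in $(\beta,\beta')$, uniformly in $a$. The probability that $2q+1$ independent weights all annihilate some pair in $S_{j,l}$ is therefore $O(\varepsilon^{-2q}\varepsilon^{2q+1})$. Letting $\varepsilon\to0$ shows that it is zero. A countable union proves (b).

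**(b) implies (c).** Threshold models are Lipschitz.

**(c) implies (a).** Let $\mathcal R$ be the linear span of the signed measures $\mu-\delta_\omega$, where $\mu$ is a finitely supported law and $\omega$ is one of its Fréchet means.

*Step 1: $\delta_w-\delta_u\notin\mathcal R$ whenever $u\ne w$.* Suppose instead that
$$\delta_w-\delta_u=\sum_{i=1}^kc_i(\mu_i-\delta_{\omega_i}),\tag{S.1}$$
where $\omega_i$ is a Fréchet mean of $\mu_i$. We show that no weight space $\mathcal A$ identifies the threshold model with levels $u,w,\omega_1,\dots,\omega_k$.

Choose a nonempty open interval $I\subset(0,1)$ that minimizes the dimension of $\mathcal A$ restricted to $\{U\in I\}$. A weight that vanishes on a subinterval of $I$ then vanishes on $I$. Place distinct thresholds inside $I$, and let $J_i$ be the subinterval of $I$ assigned to the level $\omega_i$.

The functionals $a\mapsto E[a\phi]$, with $\phi=\phi(X)$ bounded and supported on $\{U\in J_i\}$, separate the restricted weights. Hence they fill the dual of the restricted space. Put $S=\{\beta_1-\varepsilon\le U<\beta_1\}$. For small $\varepsilon$ there are such functions $\phi_i$ with
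$$E[a\phi_i]=E[a1_S]\quad(a\in\mathcal A),\qquad\|c_i\phi_i\|_\infty\le1/4.$$

Under $P$, use the original thresholds. Take $Y=u$ and $Y=w$ on the first two cells, and use the conditional law
$$\delta_{\omega_i}+(\tfrac12+c_i\phi_i)(\mu_i-\delta_{\omega_i})$$
on the cell of $\omega_i$. This law mixes $\mu_i$ with a positive mass at $\omega_i$, so $\omega_i$ is its unique Fréchet mean. Under $P'$, lower $\beta_1$ by $\varepsilon$ and replace each $\phi_i$ by zero. By (S.1), $P$ and $P'$ have equal separable moments. Their regression functions differ on $S$, contrary to (c).

*Step 2: the variance identity.* By Step 1, each finitely supported law $\mu$ has a unique Fréchet mean $\bar\mu$, which depends only on $\mu$ modulo $\mathcal R$. Fix $z\in\Omega$ and put
$$F_1=\int d^2(y,\cdot)\,d\mu(y),\qquad F_2=d^2(\bar\mu,\cdot),\qquad\Phi_i(\lambda)=\min_\omega\{F_i(\omega)+\lambda d^2(z,\omega)\}$$
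for $\lambda\ge0$. Since $\mu-\delta_{\bar\mu}\in\mathcal R$, both minima are attained at the same point $\omega_\lambda$.

The functions $\Phi_1$ and $\Phi_2$ are concave and continuous on $[0,\infty)$. At each $\lambda$ they share the supergradient $d^2(z,\omega_\lambda)$. Their difference is therefore constant. It equals $F_1(\bar\mu)$ at zero. As $\lambda\to\infty$ we have $\omega_\lambda\to z$, so the difference tends to $F_1(z)-F_2(z)$. Thus
$$\int d^2(y,z)\,d\mu(y)=\int d^2(y,\bar\mu)\,d\mu(y)+d^2(\bar\mu,z).$$

*Step 3: the embedding.* Applying this identity twice gives, for finitely supported laws $\mu$ and $\mu'$,
$$\iint d^2(y,z)\,d(\mu-\mu')(y)\,d(\mu-\mu')(z)=-2d^2(\bar\mu,\bar\mu')\le0.$$
So $d^2$ is conditionally negative definite. By Schoenberg (1938), there is an isometric embedding $\iota$ of $\Omega$ into a Hilbert space. The left side equals $-2\|\int\iota\,d(\mu-\mu')\|^2$. Taking $\mu'=\delta_{\bar\mu}$ gives $\int\iota\,d\mu=\iota(\bar\mu)$, so the image is convex. ∎

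Steps 2 and 3 are related to the characterization of losses minimized by the mean (Savage, 1971), and to that of spaces with many affine functions (Hitzelberger and Lytchak, 2007).

### S.2 Finitely supported noise on a manifold

Let $\Gamma$ be a compact subset of the interior of a regular ball $B$. By compactness there are *atoms* $y_1,\dots,y_N\in B$ such that, for every $\omega\in\Gamma$, zero is interior to the convex hull of the vectors $\log_\omega y_k$. Adding atoms preserves this property.

Minimize the strictly convex, coercive function $\xi\mapsto\sum_k\exp\langle\xi,\log_\omega y_k\rangle$, and normalize the summands at the minimum. This gives a probability vector $\pi(\omega)\in\mathbb R^N$ with Fréchet mean $\omega$. It is smooth in $\omega$ near $\Gamma$, and on $\Gamma$ its entries are at least some $c_0>0$. Put
$$\mathcal N_\omega=\Big\{\nu\in\mathbb R^N:\sum_k\nu_k=0,\ \sum_k\nu_k\log_\omega y_k=0\Big\},$$
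and let $\Pi_\omega$ be the orthogonal projection onto $\mathcal N_\omega$. We use three facts.

- If $w\in\mathcal N_\omega$ and $|w|\le c_0$, then $\pi(\omega)+w$ is a law with Fréchet mean $\omega$.
- The constraints have full rank. Hence $\Pi_\omega$ is smooth in $\omega$, and analytic on an analytic manifold.
- Each vector in $\mathcal N_\omega^\perp$ has the form $(\zeta+\langle v,\log_\omega y_k\rangle)_k$ for a unique pair $(\zeta,v)$. The linear map giving this pair is smooth in $\omega$.

For a subspace $W\subset\mathbb R^N$, write $\mathcal A\otimes W$ for the $W$-valued functions whose coordinates lie in $\mathcal A$.

**Lemma S.1.** *Suppose that $W$ contains $\mathcal N_\omega$ and $\pi(\omega)-\pi(\omega')$ for all $\omega,\omega'\in\Gamma$. Let $m_0$ be measurable with values in $\Gamma$. Suppose that the only $T\in\mathcal A\otimes W$ with $\Pi_{m_0(X)}T(X)=0$ almost surely is $T=0$. Then every measurable $\Gamma$-valued $m$ that is uniformly close enough to $m_0$ has a law in $\mathcal P(m)$ with the same separable moments as the conditional law $\pi(m_0(X))$.*

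*Proof.* Let $\varrho=1+\sum_j|a_j|$ for a basis $(a_j)$ of $\mathcal A$. On $\mathcal A\otimes W$ consider the bilinear form
$$\mathsf G_m(T,T')=E[\varrho^{-1}\,T'\cdot\Pi_{m(X)}T].$$
It is positive definite at $m_0$, and it is continuous under uniform changes of $m$. For $m$ near $m_0$, there is therefore a unique $T$ with
$$\mathsf G_m(T,T')=E[T'\cdot\{\pi(m_0(X))-\pi(m(X))\}]\quad\text{for all }T',$$
and $T\to0$ as $m\to m_0$. Hence $w=\varrho^{-1}\Pi_mT$ is uniformly small, and $\pi(m)+w$ is a conditional law with regression function $m$. Its difference from $\pi(m_0)$ takes values in $W$ and is orthogonal to $\mathcal A\otimes W$. The separable moments therefore agree. ∎

### S.3 Proof of Theorem 2.2

Choose a point $o$ and a tangent vector $b$ with $R(\cdot,b)b\ne0$, where $R$ is the curvature tensor. Let $B$ be a regular ball centered at $o$, and put $y_\pm=\exp_o(\pm\varepsilon b)$. At $o$, the usual expansion of the Hessian gives
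$$H_{y_+}+H_{y_-}-2I=-\tfrac23\varepsilon^2R(\cdot,b)b+O(\varepsilon^3).$$
For small $\varepsilon$ this symmetric operator has an eigenvector $u$ with a nonzero eigenvalue. Scale $u$ so that $\gamma(t)=\exp_o(tu)$ stays in the interior of $B$ for $t\in[0,1]$.

Let $\Gamma=\gamma([0,1])$, and include $y_\pm$, $\gamma(0)$ and $\gamma(1)$ among the atoms. Put $W=\sum_t\mathcal N_{\gamma(t)}$. We verify the two hypotheses of Lemma S.1.

*Step 1: $\pi(\gamma(t))$ is constant modulo $W$.* Let $h\in W^\perp$, viewed as a function on the atoms. For every $t$,
$$h(y_k)=\zeta(t)+\langle v(t),\log_{\gamma(t)}y_k\rangle,\tag{S.2}$$
with $\zeta$ and $v$ smooth. Averaging over $\pi(\gamma(t))$ gives $\zeta(t)=h\cdot\pi(\gamma(t))$. The atoms $\gamma(0)$ and $\gamma(1)$ show that $\langle v(t),\gamma'(t)\rangle$ is a constant $\lambda$, and that $\zeta'=\lambda$. Differentiating (S.2) at zero now gives
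$$\langle v(0),(H_{y_k}-I)u\rangle=\langle v'(0),\log_oy_k\rangle.$$
Add the equations for $y_+$ and $y_-$. The right sides cancel, so the choice of $u$ forces $\lambda=0$. Hence $\zeta$ is constant, as required.

*Step 2: the nondegeneracy condition.* The entries of $\Pi_{\gamma(t)}$ span a finite-dimensional space of analytic functions of $t$. Choose a basis
$$n_j(t)=t^{k_j}(1+O(t)),\qquad j=1,\dots,J,$$
with distinct integers $k_j\ge0$, and write $\Pi_{\gamma(t)}=\sum_jn_j(t)\Pi_j$. We claim that, for suitable $\tau$ and $x_*$,
$$\sum_jA_j(X)\,n_j\big(g(\tau(X^{(1)}-x_*))\big)=0\ \text{ a.s.},\quad A_j\in\mathcal A,\tag{S.3}$$
forces every $A_j$ to vanish.

Call a bounded set $S$ of positive probability *good* if each weight is either zero almost everywhere on $S$ or nonzero almost everywhere on $S$. Every set of positive probability contains a good set: minimize the dimension of the restricted weight space over its bounded subsets of positive probability.

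Since $\mathcal A$ is finite-dimensional, there are finitely many good sets such that no nonzero weight vanishes on all of them. Choose $x_*$ larger than $x^{(1)}+1$ on their union.

Fix one of these sets $S$, and let $\|\cdot\|$ be the $L^1$ norm on $S$. The unit sphere of the restricted space is compact. So, given $\varepsilon'>0$, there is $M$ such that every weight not vanishing on $S$ satisfies
$$\big|\log(|a(x)|/\|a\|)\big|\le M$$
on $S$, outside a set of probability $\varepsilon'$. For large $\tau$, the logarithm of the modulus of each nonzero term in (S.3) is then within $M+1$ of
$$\log\|A_j\|+k_j\tau(x^{(1)}-x_*).$$

These affine functions of $x^{(1)}$ have slopes that differ by at least $\tau$. Outside at most $J^2$ intervals of length $O((M+1+\log J)/\tau)$, one term therefore exceeds the sum of all the others in modulus. Choose $\varepsilon'$ small and then $\tau$ large. Since $X^{(1)}$ has a continuous distribution, the exceptional sets have total probability less than $P_X(S)$, uniformly in the $A_j$. Thus (S.3) forces every $A_j$ to vanish on $S$. This proves the claim.

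Take $m_0(x)=\gamma(g(\tau(x^{(1)}-x_*)))$. If $T\in\mathcal A\otimes W$ and $\Pi_{m_0}T=0$, the claim gives $\Pi_jT=0$ for every $j$. Then $T$ is orthogonal to $W$, so $T=0$.

Lemma S.1 now applies. Since $g$ is uniformly continuous and strictly increasing, a small change of the intercept gives a different regression function that is uniformly close to $m_0$. ∎

### S.4 Two lemmas, and the proof of Theorem 2.3

In this subsection $\Omega$ is a standard curved space and $m_0$ is as in Theorem 2.3. Write $\psi(x,y)$ for the frame coordinates of $\log_{m_0(x)}y$.

**Lemma S.2.** *For distinct $x_i\in[0,1]$ and $j\ge0$, the coordinates of the functions $y\mapsto\partial_x^j\psi(x_i,y)$ are linearly independent on $B$ modulo constants.*

*Proof.* Since $\log_\omega y=-\frac12\nabla_\omega d^2(\omega,y)$, a nontrivial relation takes the form
$$\sum_iL_i\,d^2(\cdot,y)=\text{constant},\qquad y\in B.\tag{S.4}$$
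Here $L_i$ is a differential operator without a constant term, evaluated at $\omega_i=m_0(x_i)$, and the $\omega_i$ are distinct. After relabeling, the highest-order part of $L_1$ is $\partial_u^j\partial_v$ for some $j\ge0$, with $u=m_0'(x_1)\ne0$ and $v\ne0$.

*The sphere.* By analyticity, (S.4) holds on the connected complement of the points $-\omega_i$. We have
$$d^2(\omega,y)=\pi^2-2\pi d(\omega,-y)+d^2(\omega,-y),$$
and the terms of (S.4) with $i\ne1$ are smooth at $y=-\omega_1$. Hence $z\mapsto L_1d(\cdot,z)$ extends smoothly to $z=\omega_1$.

In normal coordinates at $\omega_1$, the function $d(\varepsilon\omega,\varepsilon z)/\varepsilon$ converges to $|\omega-z|$ smoothly off the diagonal. Therefore
$$\varepsilon^jL_1d(\cdot,\varepsilon z)\longrightarrow(-1)^{j+1}\partial_u^j\partial_v|z|,\qquad z\ne0.$$
The smooth extension forces this limit to be constant, so $\partial_u^{j+1}\partial_v|z|=0$. However,
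$$|z|^{2j+3}\,\partial_u^{j+1}\partial_v|z|=c_j\langle u,z\rangle^{j+1}\langle v,z\rangle+|z|^2\cdot(\text{a polynomial}),\qquad c_j\ne0.$$
In dimension at least two, $|z|^2$ is irreducible over $\mathbb R$ and divides no product of nonzero linear forms. This is a contradiction.

*The other two spaces.* Now (S.4) extends analytically to all $y\in\Omega$. We first deduce that
$$\sum_iL_i\log Q_\omega(e)=0\qquad(e\ne0),\tag{S.5}$$
where $Q_\omega$ is a positive definite quadratic form in at least two variables and $L_i$ acts on $\omega$.

In hyperbolic space, use hyperboloid coordinates $\omega=(\omega^0,\vec\omega)$ and put $y_t=(\cosh t,\xi\sinh t)$ with $|\xi|=1$. As $t\to\infty$, the function $d(\omega,y_t)-t$ converges to $\log(\omega^0-\vec\omega\cdot\xi)$, smoothly in $\omega$. Divide (S.4) by $2t$ and pass to the limit. For $e=(e_0,e')$, substitute $\xi=(e_0^2-|e'|^2,\,2e_0e')/|e|^2$. This gives (S.5) with $Q_\omega(e)=|e|^2(\omega^0-\vec\omega\cdot\xi)$.

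For matrices, let $|e|=1$ and $\varepsilon=\exp(-t)$, and define $y_t$ by $y_t^{-1}=\varepsilon^{-1/k}(I-(1-\varepsilon)ee^T)$. The matrix $(I-(1-\varepsilon)ee^T)\omega$ has determinant $\varepsilon$. At $\varepsilon=0$ it has a simple zero eigenvalue, and its other eigenvalues are positive with product $Q_\omega(e)=e^T\omega^{-1}e$. The squared distance is the sum of the squared logarithms of the eigenvalues of $y_t^{-1}\omega$. Hence
$$d^2(\omega,y_t)=\{t+\log F_1(\omega,\varepsilon)\}^2-t^2/k+F_2(\omega,\varepsilon),$$
where $F_1$ and $F_2$ are smooth up to $\varepsilon=0$ and $F_1(\omega,0)=Q_\omega(e)$. Dividing (S.4) by $2t$ again gives (S.5), first for $|e|=1$ and then for all $e\ne0$ by homogeneity.

In both cases the forms $Q_{\omega_i}$ are irreducible over $\mathbb R$ and pairwise nonproportional. Also, the derivative of $Q_\omega$ in a nonzero tangent direction is not a multiple of $Q_\omega$. With $Q=Q_{\omega_1}$, the first term of (S.5) is
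$$\frac{(-1)^jj!\,(\partial_uQ)^j\,\partial_vQ+Q\cdot(\text{a polynomial})}{Q^{j+1}}.$$
Its numerator is not divisible by $Q$, and no other term has $Q$ in its denominator. This contradicts (S.5). ∎

For $T\in\mathcal A^N$, Section S.2 gives a unique decomposition
$$T(x)=\big(\zeta(x)+v(x)\cdot\psi(x,y_k)\big)_k+\rho(x),\qquad\rho(x)=\Pi_{m_0(x)}T(x).\tag{S.6}$$
The first part is an unbiased estimating function plus a function of $x$ alone. The remainder $\rho$ is the part through which the noise can cause bias. The next lemma shows that $K$ weights can make this remainder small only near $K$ points, counted with multiplicity.

**Lemma S.3.** *Fix $K,q\ge1$. The atoms can be chosen so that the following holds for some $c>0$. Let $\dim\mathcal A\le K$, and decompose $T_1,\dots,T_q\in\mathcal A^N$ as in (S.6). Stack the resulting functions as $v=(v_i)$ and $\rho=(\rho_i)$. Then there are $t_1,\dots,t_K\in[0,1]$ with*
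$$|\rho(x)|\ge c\,|v(x)|\prod_{j=1}^K|x-t_j|\quad\text{for $P_X$-almost every }x.$$

*Proof.* Let $\mathcal K$ be the space of tuples $\nu=(\nu_1,\dots,\nu_q)$ of zero-sum vectors in $\mathbb R^N$. Put
$$f_\nu(x)=\Big(\sum_k\nu_{ik}\psi(x,y_k)\Big)_{i\le q}\in\mathbb R^L,\qquad L=q\dim\Omega.$$

*Step 1: uniform interpolation.* For $z=(z_0,\dots,z_K)\in[0,1]^{K+1}$, consider the divided differences
$$\nu\longmapsto\big(f_\nu[z_0],\,f_\nu[z_0,z_1],\,\dots,\,f_\nu[z_0,\dots,z_K]\big).$$
They are equivalent to the Hermite data of $f_\nu$ at the nodes. By Lemma S.2, finitely many atoms make this map onto. The map is continuous in $z$. By compactness, one finite set of atoms works for every $z$, with uniformly bounded right inverses.

Consequently, for distinct nodes there is a linear map $F\mapsto\nu(F)$ on the $\mathbb R^L$-valued polynomials of degree at most $K$ with
$$f_{\nu(F)}(z_j)=F(z_j),\qquad|\nu(F)|\le C\|F\|.$$
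Here $\|F\|$ is the Euclidean norm of the coefficients, and $C$ does not depend on the nodes.

*Step 2: reduction to a singular value.* The subspace
$$Z=\Big\{\nu\in\mathcal K:\sum_i\nu_i\cdot T_i=0\text{ in }\mathcal A\Big\}$$
has codimension at most $K$. For $\nu\in Z$, (S.6) gives $v(x)\cdot f_\nu(x)=-\nu\cdot\rho(x)$. Hence $|\rho|\ge\sigma|v|$ almost everywhere, where
$$\sigma(x)=\min_{|\xi|=1}\ \max_{\nu\in Z,\,|\nu|\le1}\xi\cdot f_\nu(x).$$

Take distinct nodes $z_0,\dots,z_K$, with minimizing unit vectors $\xi_0,\dots,\xi_K$. There is a unit vector $e$ with $|e\cdot\xi_j|\ge c$ for all $j$, because $K+1$ sufficiently thin bands cannot cover the unit sphere.

The scalar polynomials of degree at most $K$ form a space of dimension $K+1$. So one of them, $F$, has $\|F\|=1$ and $\nu(Fe)\in Z$. It follows that $|F(z_j)|\le C\sigma(z_j)$ for every $j$. Lagrange's formula then gives
$$1\le C\sum_{j=0}^K\frac{\sigma(z_j)}{\prod_{i\ne j}|z_j-z_i|}.\tag{S.7}$$

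*Step 3: weighted Fekete points.* Put $\sigma_\varepsilon=\sigma+\varepsilon$, which also satisfies (S.7). Choose $z_1,\dots,z_K\in[0,1]$ to maximize
$$\prod_{1\le i<j\le K}|z_i-z_j|\Big/\prod_{j=1}^K\sigma_\varepsilon(z_j),$$
and let $z_0=x$ be any further point. Exchanging $z_j$ for $x$ cannot increase this ratio. This says exactly that the term $j=0$ is the largest in (S.7), written for $\sigma_\varepsilon$. Thus
$$\sigma_\varepsilon(x)\ge c\prod_{j=1}^K|x-z_j|.$$
Let $\varepsilon\to0$ along a sequence on which the nodes converge. ∎

*Proof of Theorem 2.3.* Let $\Gamma$ be a compact neighborhood of the curve inside the interior of $B$, and let $W$ be the space of zero-sum vectors. Choose the atoms by Lemma S.3 with $q=1$ and $K\ge\dim\mathcal A$.

Suppose that $T\in\mathcal A\otimes W$ has $\rho=0$. Then $v=0$ almost surely, because $X$ has no atoms. All coordinates of $T$ are therefore equal. They sum to zero, so $T=0$. Lemma S.1 completes the proof. ∎

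### S.5 Proof of Theorem 3.1

For each $i$, let $Q_i$ be any law of a pair $(j,y)$ with $0\le j<r$ and $y\in B$. Put $\Psi_i(\beta)=\int\psi_{ij}(\beta,y)\,dQ_i$ and $\Psi=(\Psi_i)_i$. We claim that, for all small $\ell$ and uniformly in the $Q_i$,
$$|\beta-\beta'|\le C\{|\Psi(\beta)|+|\Psi(\beta')|\},\qquad\beta,\beta'\in\mathscr B.\tag{S.8}$$

The Bernstein coefficients of $(x-x_i)^k$ on $I_i$ are averages of products of $k$ numbers of modulus at most $\ell$. Hence $\psi_{ij}(\beta,y)-\psi(x_i,\beta,y)$ is $O(\ell)$, and so is its Lipschitz constant in $\beta$.

Let $G_i(\omega)$ be the frame coordinates of $\int\log_\omega y\,dQ_i$. This vector field is minus the gradient of a uniformly convex function. After parallel transport, its values at $\omega$ and $\omega'$ differ by at least $c\,d(\omega,\omega')$. The matrix of that transport in the frame is $I+O(d(\omega,\omega'))$. Therefore
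$$|G_i(\omega)-G_i(\omega')|\ge\{c-C|G_i(\omega)|\}\,d(\omega,\omega').$$
At $\omega=m(x_i,\beta)$ we have $|G_i(\omega)|\le|\Psi(\beta)|+C\ell$. If $|\Psi(\beta)|$ and $\ell$ are below a small constant, C3 gives
$$|\Psi(\beta)-\Psi(\beta')|\ge(c-C\ell)|\beta-\beta'|.$$
If $|\Psi(\beta)|$ exceeds that constant, (S.8) follows from the boundedness of $\mathscr B$. This proves the claim.

For $P\in\mathcal P_\beta$, let $Q_i$ be the law of the group index and the response, given $X\in I_i$. Then
$$\Psi_i^P(\cdot)=\frac1{P_X(I_i)}\sum_jE_P[a_{ij}(X)\psi_{ij}(\cdot,Y)].$$
Since $E_P[\psi(X,\beta,Y)\mid X]=0$, Taylor's theorem gives $|\Psi^P(\beta)|\le C\ell^r$.

Suppose that $P$ and $P'$ satisfy (3.1). Since $\|a_{ij}\|_{L^2}\le C\ell^{1/2}$ and $P_X(I_i)\ge c\ell$, we have $|\Psi^P-\Psi^{P'}|\le C\eta\ell^{-1/2}$. By (S.8),
$$|\beta-\beta'|\le C(\ell^r+\eta\ell^{-1/2}).$$
Taking $\ell=\eta^{2/(2r+1)}$ proves the bound on $\delta_K$.

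For grouped data, apply (S.8) to the empirical laws. It gives $|\widehat\beta-\beta|\le C|\widehat\Psi(\beta)|$, unless some interval has no observations, which has probability $O(e^{-cn\ell})$. The scores are bounded, so
$$E|\widehat\beta-\beta|^2\le C\{\ell^{2r}+(n\ell)^{-1}\}.$$
Taking $\ell=n^{-1/(2r+1)}$ completes the proof of (i).

For (ii), use an analytic frame. The Taylor coefficients of order $k$ in $x$ of $\psi$ and $\partial_\beta\psi$ are then uniformly bounded by $CA^k$, for some $A$. Fix a small $\ell\le1/(2A)$. The constants in (S.8) and the bound on the scores no longer depend on $r$, and the bias is $O(2^{-r})$. Take $r=\lceil\log_2n\rceil$. ∎

### S.6 Proofs of Theorem 3.2 and Corollary 3.1

The upper bounds are given by Theorem 3.1. For the lower bounds we may increase $K$ to $\kappa(r+1)-1$, which leaves $r$ unchanged.

Put $m_0=m(\cdot,\beta_*)$. Choose the atoms by Lemma S.3, with $\Gamma$ a compact neighborhood of this curve. Define
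$$J(x)=\partial_\beta m(x,\beta_*),\qquad G(x)=\partial_\beta\{\pi(m(x,\beta))\}\big|_{\beta_*}.$$
For every $b$, the vector $G(x)b$ has zero sum and norm at most $C|J(x)b|$. Fix $\mathcal A\subset L^2(P_X)$ of dimension at most $K$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal A$, applied coordinatewise.

**Claim.** *There is $c_1>0$ such that the following holds for all small $\eta$, with $\delta=c_1\eta^{2r/(2r+1)}$. There are $b\in\mathbb R^q$ and a measurable function $w$ with*
$$|b|=\delta,\qquad w(x)\in\mathcal N_{m_0(x)},\qquad|w(x)|\le c_0,\qquad\|\mathsf P(Gb-w)\|_2\le\eta.$$

*Step 1: duality.* Suppose that no such pair exists. Let $\mathcal U\subset\mathcal A^N$ be the set of sums $\mathsf Pw+e$, where $w(x)\in\mathcal N_{m_0(x)}$, $|w|\le c_0$, and $e\in\mathcal A^N$ has $\|e\|_2\le\eta$. It is a bounded symmetric convex neighborhood of zero. Its gauge satisfies
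$$|b|\le\delta\|\mathsf PGb\|_{\mathcal U}\quad\text{for all }b.$$
By the Hahn–Banach theorem there are $T_1,\dots,T_q\in\mathcal A^N$ such that $E[T_i\cdot Gb]=b_i$ for all $b$, and $E[T_i\cdot S]\le\delta$ for all $S\in\mathcal U$. In the notation of (S.6), the second property reads
$$c_0E|\rho_i|+\eta\|T_i\|_2\le\delta.$$
Apply Lemma S.3, and put $\Lambda(x)=\prod_{j=1}^K|x-t_j|$. We obtain
$$E[|v|\Lambda]\le C\delta,\qquad\|v\|_2\le C\delta/\eta.\tag{S.9}$$
Since $Gb$ has zero sum, the functions $\zeta_i$ do not contribute to $T_i\cdot Gb$. Hence every unit vector $b$ satisfies
$$1\le C\,E[\,|v|\,|Jb|\,]+C\delta.\tag{S.10}$$

*Step 2: choice of the direction.* Order the points so that $t_1\le\dots\le t_K$. Put
$$u_i=t_{i(r+1)}\quad(1\le i<\kappa),\qquad\Lambda_0(x)=\prod_{i<\kappa}|x-u_i|.$$
If the $u_i$ are distinct, C4 provides a unit vector $b$ with $J(u_i)b=0$ for all $i$. The interpolation remainder formula, applied in the frame, gives
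$$|J(x)b|\le C\Lambda_0(x).\tag{S.11}$$
The constant does not depend on the $u_i$. By taking limits, such a unit vector also exists when some of them coincide.

*Step 3: comparison of the two products.* The remaining $t_j$ form $\kappa$ blocks of $r$ points, separated by the $u_i$. Put $u_0=0$ and $u_\kappa=1$, and let $x\in[u_k,u_{k+1}]$.

Consider a block other than the one between $u_k$ and $u_{k+1}$. Its points are at least as far from $x$ as the separating point $u_i$ on the side facing $x$. Each of $u_1,\dots,u_{\kappa-1}$ plays this role for exactly one block. With $s(x)=\min_j|x-t_j|$, we get
$$\Lambda(x)\ge\Lambda_0(x)^{r+1}s(x)^r.$$
Fix $\ell>0$. Treating the cases $\Lambda_0s\ge\ell$ and $\Lambda_0s<\ell$ separately, and using $\Lambda_0\le1$, we obtain
$$\Lambda_0\le\ell^{-r}\Lambda+\min(1,\ell/s).$$
The last function has $L^2(P_X)$ norm at most $C\ell^{1/2}$. Combining this with (S.9)–(S.11) yields
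$$1\le C\delta\,(\ell^{-r}+\ell^{1/2}/\eta+1).$$
For $\ell=\eta^{2/(2r+1)}$ the right side is at most $Cc_1$. This is impossible when $c_1$ is small, which proves the Claim.

*Step 4: two laws.* Let $P$ have conditional law $\pi(m_0)+w$, and let $P'$ have conditional law $\pi(m(\cdot,\beta_*+b))$. Then $P\in\mathcal P_{\beta_*}$ and $P'\in\mathcal P_{\beta_*+b}$. The difference of the conditional laws is $\Delta=Gb-w+O(\delta^2)$. Since $r\ge1$, we have $\delta^2=O(\eta)$, and hence
$$\|\mathsf P\Delta\|_2\le C\eta.$$
Thus (3.1) holds with $C\eta$ in place of $\eta$. Rescaling $\eta$ proves the lower bound on $\delta_K$.

For grouped data, let $\mathcal A$ be spanned by the group probabilities, omitting any that vanish. The probability of being discarded is the same under $P$ and $P'$. The chi-squared divergence between the laws of one record is therefore at most
$$\sum_{j,k}\frac{(E[a_j\Delta_k])^2}{c_0E[a_j]}=\sum_{j,k}\frac{(E[a_j\mathsf P\Delta_k])^2}{c_0E[a_j]}\le c_0^{-1}\|\mathsf P\Delta\|_2^2,$$
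by the Cauchy–Schwarz inequality and $\sum_ja_j\le1$.

Take $\eta=cn^{-1/2}$ with $c$ small. The laws of the two grouped samples are then within total variation distance $1/2$. Le Cam's two-point bound gives
$$R_K(n)\ge c\,\delta^2\asymp n^{-2r/(2r+1)}.\qquad∎$$

*Proof of Corollary 3.1.* Conditions C2 and C3 hold with the design points $0$ and $1$, so Theorem 3.1 gives the upper bounds.

Through each point of a symmetric space that is not flat there passes a totally geodesic surface of constant nonzero curvature. It is tangent to a root direction and a vector in the corresponding root space (Helgason, 1978). For small $B$, the disc cut from this surface at the center of $B$ is, up to scale, a regular ball in the two-sphere or the hyperbolic plane.

Logarithms between points of the disc agree with those in $\Omega$, and hence so do Fréchet means. The segments in the disc form a submodel that satisfies C1–C4 with $\kappa=2$, at any nonconstant segment with interior parameter. Theorem 3.2 gives the lower bounds. ∎
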